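# Sharp almost sure bounds for on-line estimation of integrated squared derivatives of a periodic density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations arrive one at a time from a bounded density $f$ on the circle, and $\int[f^{(m)}]^2$ is estimated after each of them. When $f$ has $L^2$-smoothness $p\in\,]m,2m+1/4[$, we show that the best almost sure rate, over all sequences of estimators, is $(\sqrt{\log\log n}/n)^r$ with $r=4(p-m)/(4p+1)$, and we compute the best constant. Requiring a nearly parametric almost sure rate at smooth densities multiplies this constant by exactly $2^{1-r}$. If, in addition, $p$ is only known to lie in a compact subinterval, a further factor $2^{r/2}$ is sufficient for every $p$ and necessary for almost every $p$. The bounds are attained by running polylogarithmically many copies of the recursion of Mokkadem and Pelletier.

## 1 Introduction

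Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and set $I(f)=\int[f^{(m)}]^2$ for a fixed integer $m\ge0$. Kernel estimators of $I(f)$ go back to Hall and Marron (1987). Bickel and Ritov (1988) showed that the parametric rate requires smoothness $p\ge p^*=2m+1/4$, and that below $p^*$ the minimax rate is $n^{-r}$, with $r=4(p-m)/(4p+1)$. Donoho and Nussbaum (1990) and Fan (1991) studied optimal quadratic estimators in the Gaussian model.

When $p$ is unknown, Efromovich and Low (1996) proved that the mean square rate deteriorates to $(\sqrt{\log n}/n)^r$. Adaptive estimators with this rate were given by Laurent and Massart (2000), Laurent (2005), and Giné and Nickl (2008). Klemelä (2006) obtained sharp adaptive constants in the Gaussian model. These results consider one sample size at a time, and their least favourable densities change with $n$.

Mokkadem and Pelletier (2020) treat the sample as a stream. Their estimators have the form

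$$\hat U_n=(1-\gamma_n)\hat U_{n-1}+\frac{\gamma_n}{n-1}\sum_{i=1}^{n-1}G_n(X_n-X_i),\tag{1}$$

where $G_n$ is a derivative of a rescaled kernel. With $\gamma_n\sim2/n$, they obtain the efficient mean squared error (MSE) for $p>2$ if $m=0$, and for $p>3m+1/2$ if $m\ge1$. For $m\geq1$ and low-order kernels, they lose a constant factor with respect to the nonrecursive estimator.

A recursive estimator produces a whole trajectory under one fixed density. We ask how close to $I(f)$ such a trajectory can eventually stay, and how much is lost at rough densities by being efficient at smooth ones. For bounded densities on the circle and $m<p<p^*$, we find an explicit sequence $\psi_n$, of order $(\sqrt{\log\log n}/n)^r$, for which the best almost sure bound on $\limsup|T_n-I(f)|/\psi_n$ is as follows.

| Requirement on the estimators $(T_n)$ | Best constant |
|---|---|
| None; the smoothness class is known | $2^{r-1}$ |
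| Nearly parametric a.s. rate at smooth densities; $p$ is known | $1$ |
| The same, with $p$ unknown in a compact interval | $2^{r/2}$ for almost every $p$ |

The last two lines are the cases $\alpha=0$ and $\alpha=1$ of the formula $(1+\alpha)^{r/2}$, where $\alpha$ is the dimension of the set of possible values of $p$. The lower bounds hold for all estimators, recursive or not. Along the trajectory, adaptation therefore costs only a constant. On the other hand, an estimator whose MSE is $O(1/n)$ at smooth densities cannot attain even the order of $\psi_n$. We know of no earlier determination of the optimal almost sure rate below $p^*$.

Several ingredients are borrowed. Our filters are those suited to hyperrectangles (Fan, 1991), and taking a maximum of penalized estimators is the method of Laurent and Massart (2000). Random-sign mixtures, and the iterated logarithm caused by a search over scales, come from nonparametric testing (Spokoiny, 1996; Ingster and Suslina, 2003). The first-alarm argument in Section 3.3 goes back to Farrell (1964). We identify a likelihood ratio through its second moment as in Janson (1995), and superpose perturbations to obtain one fixed density as in Ritov and Bickel (1990).

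The upper bound needs one further device to be sharp. We measure in hindsight the error that was unavoidable at earlier sample sizes, and extrapolate it to the present one. This correction can fail only at a sparse set of times, and along that set the noise does not reach its iterated logarithm.

## 2 Assumptions and Main Results

We work on $\mathbb R/2\pi\mathbb Z$. Densities, integrals and norms refer to the uniform probability measure. We write $\theta_k=\int f(x)e^{-ikx}$, so that $I(f)=\sum_{k\in\mathbb Z}k^{2m}|\theta_k|^2$, and we set $D=D(f)=\int f^2$. We use the following definitions.

- For $p>m$, set
$$L_p(f)=\limsup_{K\to\infty}K^{2(p-m)}\sum_{|k|>K}k^{2m}|\theta_k|^2 .$$
This is finite if $f$ is Hölder of order $p$. For $L>0$, $\mathcal F(p,L)$ is the set of bounded densities with $L_p(f)\le L$.
- A compact set has upper box dimension at most $\alpha$ if it can be covered by $\delta^{-\alpha+o(1)}$ intervals of length $\delta$ as $\delta\to0$.
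- A sequence of estimators is any sequence of measurable functions $T_n=T_n(X_1,\dots,X_n)$.

Our statements involve three assumptions, in which $\alpha\in[0,1]$.

**(A1)** $\mathcal P$ is a nonempty compact subset of $]m,p^*[$ with upper box dimension at most $\alpha$.

**(A2)** $\mu$ is a probability measure with compact support in $]m,p^*[$, and $\mu([x,x+\delta])\le C\delta^\alpha$ for some $C$, all $x$ and all $\delta>0$.

**(A3)** For every density $f$ that is a positive trigonometric polynomial and every $\rho<1/2$, $n^\rho(T_n-I(f))\to0$ almost surely.

Set $\ell_n=\log\log n$ and

$$s=p-m,\quad q=4m+1,\quad \beta=2p+2m+1,\quad a=\frac2{4p+1},\quad r=2as,\quad \kappa^2=\frac{2\beta s^2}{q(4p+1)}.$$

We write $a(p)$ and $\beta(p)$ when $p$ varies. Note that $r<1/2$ for $p<p^*$. Define

$$K_n(z)=\Big(\frac{\kappa Ln}{z}\Big)^a,\qquad \omega_n(z)=\frac\beta qL\,K_n(z)^{-2s},$$

$$\psi_n(f)=\omega_n\big(\sqrt{2D\ell_n}\big)=\frac\beta qL^{1-r}\left(\frac{2D(f)\log\log n}{\kappa^2n^2}\right)^{r/2}.$$

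**Theorem 1 (Known smoothness)** *Let $p\in\,]m,p^*[$ and $L>0$.*

1. *There is a sequence of estimators such that, for every $f\in\mathcal F(p,L)$,*
$$\limsup_{n\to\infty}\frac{|T_n-I(f)|}{\psi_n(f)}\le2^{r-1}\quad a.s.$$
2. *For every sequence of estimators and every $\varepsilon>0$, there is $f\in\mathcal F(p,L)$ under which this upper limit is almost surely at least $(1-\varepsilon)2^{r-1}$.*

**The adaptive recursive estimator** A filter is a pair $\lambda=(K,b)$. We associate with it

$$\lambda(k)=\min\{1,(K/|k|)^b\},\qquad G_\lambda(x)=\sum_{k\in\mathbb Z}\lambda(k)k^{2m}e^{ikx}.$$

The output is refreshed at the times $N_j=\lceil\exp(j/\log j)\rceil$. These satisfy $N_{j+1}/N_j\to1$ and $\ell_{N_j}\sim\log j$. Only large $j$ matter, and the first outputs are arbitrary.

Given $\mathcal P$, let $\mathcal L_j$ be the set of filters such that $\log K$ and $b$ are multiples of $1/\log j$,

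$$\beta(\min\mathcal P)\le b\le\beta(p^*),\qquad \min_{p\in\mathcal P\cup\{p^*\}}|\log K-a(p)\log N_j|\le\log j .$$

Under (A1), $|\mathcal L_j|\le j^{\alpha+o(1)}$.

For each filter $\lambda$, let $\hat U_n(\lambda)$ follow recursion (1) with $\gamma_n=2/n$ and $G_n=G_\lambda$. It starts from $0$ at time $\lceil\exp\sqrt{\log N_i}\,\rceil$, where $i$ is the first index with $\lambda\in\mathcal L_i$. At time $n$, only indices $i\le(\log n)^{2+o(1)}$ have been started, so $O(\log^5n)$ recursions are running.

We estimate $D$ by $\hat D_j=\sum_{|k|\le N_j^{1/4}}|\hat\theta_k|^2$, where the $\hat\theta_k$ are the empirical Fourier coefficients at time $N_j$. Set

$$z_j=1+\sqrt{2\log(j|\mathcal L_j|)},\qquad \mathrm{pen}_j(\lambda)=z_j\|G_\lambda\|_2\sqrt{\frac{2\hat D_j}{N_j(N_j-1)}},$$

$$M_{ij}=\max_{\lambda\in\mathcal L_i}\big[\hat U_{N_j}(\lambda)-\mathrm{pen}_i(\lambda)\big],\qquad \mathcal J_j=\Big\{i:\ j-\frac j{\log j}\le i\le j-\log^2j\Big\}.$$

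For $N_j\le n<N_{j+1}$, the estimator is

$$\hat T_n=M_{jj}+\max_{i\in\mathcal J_j}\,(M_{jj}-M_{ij})_+^{\,\log N_j/\log N_i}.\tag{2}$$

It depends only on $m$ and $\mathcal P$. The second term is the hindsight correction.

**Theorem 2 (Adaptive upper bound)** *Let (A1) hold.*

1. *For every $p\in\mathcal P$, $L>0$ and $f\in\mathcal F(p,L)$,*
$$\limsup_{n\to\infty}\frac{|\hat T_n-I(f)|}{\psi_n(f)}\le(1+\alpha)^{r/2}\quad a.s.$$
2. *Let $f$ be bounded with $L_p(f)<\infty$ for some $p\ge p^*$, and set $c_m=\int[f^{(2m)}]^2f-I(f)^2$. Then*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\ell_n}}\,|\hat T_n-I(f)|\le2\sqrt{c_m}\quad a.s.$$
*If $p>p^*$, then also $\sqrt n(\hat T_n-I(f))\to\mathcal N(0,4c_m)$ in distribution.*

In particular, $(\hat T_n)$ satisfies (A3).

**Theorem 3 (Adaptive lower bound)** *Let (A2) and (A3) hold, and let $L,\varepsilon>0$. For $\mu$-almost every $p$, there is $f\in\mathcal F(p,L)$ such that*

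$$\limsup_{n\to\infty}\frac{|T_n-I(f)|}{\psi_n(f)}\ge(1-\varepsilon)(1+\alpha)^{r/2}\quad a.s.$$

**Remark 1** Theorems 2 and 3 match whenever $\mathcal P$ satisfies (A1) and carries a measure satisfying (A2) with the same $\alpha$. A point and an interval give the last two lines of the table. An affine copy of the triadic Cantor set gives $\alpha=\log2/\log3$. The exceptional set in Theorem 3 cannot be removed, since any single $p$ can be given the constant $1$.

Part 2 of Theorem 2 gives efficiency in distribution. Efficiency in MSE, which is the criterion of Mokkadem and Pelletier (2020), is incompatible with Part 1. This follows from the next pathwise form of the bound of Efromovich and Low.

**Proposition 1 (Estimators with parametric MSE)** *Assume that $\mathbb E(T_n-I(f))^2=O(1/n)$ for every density $f$ that is a positive trigonometric polynomial. For every $p\in\,]m,p^*[$ and $L>0$, there is $f\in\mathcal F(p,L)$ such that*

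$$\limsup_{n\to\infty}\big(n/\sqrt{\log n}\big)^r\,|T_n-I(f)|>0\quad a.s.$$

**Remark 2** A density on the line supported inside a known bounded interval can be rescaled and wrapped on the circle, so the upper bounds apply to it. The lower bounds are proved for periodic densities, which may be taken uniformly as close to $1$ as desired.

## 3 Proofs

The positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are meant for $n$ or $j$ large enough. The Kolmogorov distance is the uniform distance between distribution functions. We first establish three lemmas.

**Lemma 1** *Let the $X_i$ have a density bounded by $C$, and let $|w|\le2$. Let $G$ be real and even, with Fourier coefficients $g_k$. Assume that, for some $K\in[n^c,n^{2-c}]$,*

$$\max_k|g_k|\le CK^{-1/2}\|G\|_2,\qquad\|G\|_\infty\le CK^{1/2}\|G\|_2.\tag{3}$$

*Let $H$ be the kernel $G(x-x')w(x)w(x')$ centred in each variable, and let $v=\mathbb EH(X_1,X_2)^2>0$. For some $c_1>0$, the standardized sum $\sum_{i<j\le n}H(X_i,X_j)$ is within Kolmogorov distance $(n^{-c_1}\|G\|_2^2/v)^{1/5}$ of $\mathcal N(0,1)$.*

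*Proof.* We use the bound of Heyde and Brown (1970). For martingale differences $\delta_j$ whose sum has variance $1$, the Kolmogorov distance from the sum to $\mathcal N(0,1)$ is at most

$$C\Big[\sum_j\mathbb E\delta_j^4+\mathbb V\Big(\sum_j\mathbb E(\delta_j^2\mid\text{past})\Big)\Big]^{1/5}.$$

Before normalization, take $\delta_j=\sum_{i<j}H(X_i,X_j)$. Set $\Gamma(x,x')=\mathbb E[H(x,X_1)H(x',X_1)]$ and $\bar\Gamma=\sup_x\Gamma(x,x)$. Conditioning on $X_j$ gives

$$\sum_j\mathbb E\delta_j^4\le n^2\|H\|_\infty^2v+3n^3\bar\Gamma v.$$

The sum of the conditional variances is

$$\sum_i(n-i)\Gamma(X_i,X_i)+2\sum_{i<i'}(n-i')\Gamma(X_i,X_{i'}).$$

Its terms are uncorrelated, so its variance is at most $n^3\bar\Gamma v+2n^4\|H\|_{\rm op}^2v$. Here $\|H\|_{\rm op}$ is the norm of the integral operator on $L^2$ of the law of $X_1$. Finally,

$$\|H\|_\infty\le C\|G\|_\infty,\qquad\bar\Gamma\le C\|G\|_2^2,\qquad\|H\|_{\rm op}\le C\max|g_k|.$$

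After division by $\binom n2^2v^2$, the bracket is thus at most $C(K/n^2+1/n+1/K)\|G\|_2^2/v$. ∎

**Bias and fluctuations of the recursions** Let $U_n(\lambda)=\binom n2^{-1}\sum_{i<j\le n}G_\lambda(X_i-X_j)$. Its Hoeffding decomposition is

$$U_n(\lambda)=I(f)-B(\lambda)+Y_n(\lambda)+W_n(\lambda),\qquad B(\lambda)=\sum_k(1-\lambda(k))k^{2m}|\theta_k|^2\ge0.$$

Here $Y_n$ is the centred version of $\frac2n\sum_i(G_\lambda*f)(X_i)$, and $W_n$ is the degenerate part. The density of $X_1-X_2$ is at most $D$, so

$$\mathbb V(W_n(\lambda))\le\sigma_n^2(\lambda):=\frac{2D\|G_\lambda\|_2^2}{n(n-1)}.$$

Let $K\to\infty$, with $b$ in the range used in $\mathcal L_j$. Riemann sums show that (3) holds and that

$$\|G_\lambda\|_2^2\sim2K^q\Big(\frac1q+\frac1{2b-q}\Big).$$

For $f\in\mathcal F(p,L)$, we also have

$$B(\lambda)=\int_K^\infty\Big(\sum_{|k|>x}k^{2m}|\theta_k|^2\Big)\frac{bK^b}{x^{b+1}}\,dx\le(1+o(1))\frac{bL}{b+2s}K^{-2s}.$$

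Since $\beta+2s=2\beta-q=4p+1$, it follows that, whenever $K\sim K_n(z\sqrt D)\to\infty$ and $b\to\beta$,

$$B(\lambda)\le(1-r+o(1))\,\omega_n(z\sqrt D),\qquad z\sigma_n(\lambda)\sim r\,\omega_n(z\sqrt D).\tag{4}$$

**Lemma 2** *Let (A1) hold, and let $f$ be bounded with $L_p(f)<\infty$ for some $p>m$. If $p<p^*$, set $\xi_n=0$ and $\rho_n=n^{-r}$. If $p\ge p^*$, set*

$$\xi_n=\frac2n\sum_{i\le n}\big[(-1)^mf^{(2m)}(X_i)-I(f)\big],\qquad\rho_n=n^{-1/2-c},$$

*with $c$ small enough. For $n=N_j$, $i\in\mathcal J_j\cup\{j\}$, $\lambda\in\mathcal L_i$ and $x\ge1$,*

$$\mathbb P\big(|W_n(\lambda)|>x\sigma_n(\lambda)\big)\le2e^{-x^2/2}+n^{-c}.\tag{5}$$

*Almost surely, $\hat D_j=D+O(N_j^{-c})$ and, for all large $j$ and all these $\lambda$,*

$$|\hat U_n(\lambda)-I(f)+B(\lambda)-\xi_n-W_n(\lambda)|\le\rho_n+\sigma_n(\lambda)/4,\tag{6}$$

$$|W_n(\lambda)|\le(\log j)\,\sigma_n(\lambda),\qquad\text{and}\quad|W_n(\lambda)|\le(z_j-\tfrac12)\,\sigma_n(\lambda)\ \text{ if }\lambda\in\mathcal L_j.\tag{7}$$

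*Proof.* At most $j^3$ filters are involved, and all have $n^c\le K\le n^{2-c}$. Since $\sum_jj^3N_j^{-c}<\infty$, events of probability $n^{-c}$ per filter can be discarded by the Borel–Cantelli lemma.

If $v\ge n^{-c_1/2}\|G_\lambda\|_2^2$ in Lemma 1, that lemma gives (5). Otherwise Chebyshev's inequality gives (5). Then (7) follows, because $j^3e^{-(\log j)^2/2}$ and

$$|\mathcal L_j|e^{-(z_j-1/2)^2/2}\le j^{-1}e^{-\sqrt{2\log j}/2}$$

are summable.

By Hoeffding's inequality, the $\hat\theta_k$ used in $\hat D_j$ are eventually all within $n^{-1/2}\log n$ of the $\theta_k$. The omitted part of $D$ is $O(n^{-s/2})$. This proves the claim on $\hat D_j$.

If the recursion for $\lambda$ starts at time $\nu$, it equals $U_n(\lambda)$ with the pairs among the first $\nu$ observations left out. As $\nu=n^{o(1)}$,

$$|\hat U_n(\lambda)-U_n(\lambda)|\le(\nu/n)^2\|G_\lambda\|_\infty\le n^{-c}\sigma_n(\lambda).$$

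It remains to control $Y_n-\xi_n$. If $p\ge p^*$, its variance is at most

$$\frac Cn\sum_{|k|>K}k^{4m}|\theta_k|^2\le\frac{CK^{-1/4}}n.$$

If $p<p^*$, take $p'<p$ close to $p$ and set $\tau=(4m-2p')_+$. We have $\lambda(k)^2\le(K/|k|)^\tau$ and $\sum|k|^{2p'}|\theta_k|^2<\infty$. Hence

$$\mathbb V(Y_n)\le CK^\tau/n\le n^{-c}\big(n^{-2r}+K^q/n^2\big).$$

Since $0\le\tau<q$, it is enough to check the last inequality at $K=n^a$, where the two terms on the right are equal. There it reduces to $a\tau+2r<1$. This holds for $p'$ close to $p$, because $2r<1$ and $2ap<1$. In both cases, Chebyshev's inequality gives (6). ∎

**Random perturbations** Fix a compact set of values of $p$ in $]m,p^*[$, a radius $L$, and $\eta\in\,]0,1/30]$. For $1\le z\le\sqrt{\log n}$, let $K=K_n(z)$ and

$$y_k^2=sL\min\{k^{2m}K^{-\beta},k^{-2p-1}\},\qquad u(x)=\sum_{K/M\le k\le MK}\sqrt2\,y_k(\epsilon_k\cos kx+\epsilon_k'\sin kx),$$

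where the $\epsilon_k,\epsilon'_k$ are independent uniform signs. Summing over all $k\ge1$ would give $\sum2k^{2m}y_k^2\sim\omega_n(z)$ and $n^2\sum y_k^4\sim z^2$. We can therefore fix $M$ so large that the sums over the band $[K/M,MK]$ satisfy, uniformly in $p$ and $z$,

$$\Delta:=\sum2k^{2m}y_k^2\in[(1-\eta)\omega_n(z),\,2\omega_n(z)],\qquad\Big|n(n-1)\sum y_k^4-z^2\Big|\le\eta z^2.\tag{8}$$

Adding $u$ to a density with no frequency in the band increases $I$ by $\Delta$. A bounded density obtained by adding to $1$ such perturbations, with the same $p$ and disjoint bands, has $|\theta_k|^2\le sL|k|^{-2p-1}$ for $k\ne0$. It thus belongs to $\mathcal F(p,L)$.

Since $\sum y_k^2\le CK^{-2p}$, we have $\|u\|_\infty\le K^{-p/2}$ with probability at least $1-1/n$. This follows from Hoeffding's inequality on a grid of $O(K)$ points and Bernstein's inequality for trigonometric polynomials. Let $\Pi$ be the law of $u$ conditioned on this event.

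Let $f$ be a density with $\|f-1\|_\infty\le\eta$. Write $P_f$ for the law of $(X_1,\dots,X_n)$, and set $Q_p=\int P_{f+u}\,\Pi(du)$. Let $\Lambda_{n'}$ be the likelihood ratio of $Q_p$ to $P_f$ on the first $n'\le n$ observations. Define

$$H_p(x,x')=\frac{2\sum y_k^2\cos k(x-x')}{f(x)f(x')},\qquad d_p^2=\binom n2\mathbb E_fH_p^2,\qquad Z_p=\frac1{d_p}\sum_{i<j\le n}H_p(X_i,X_j).$$

By (8), $|d_p/z-1|\le2\eta$.

**Lemma 3** *Parts 1 to 3 hold uniformly in $p$, $z$ and $f$.*

1. *$\mathbb E_f\Lambda_{n'}^2\le(1+n^{-c})\exp\{(n'/n)^2d_p^2\}$.*
2. *$Z_p$ is within Kolmogorov distance $n^{-c}$ of $\mathcal N(0,1)$ under $P_f$, and of $\mathcal N(d_p,1)$ under $Q_p$.*
3. *If $z^2\le9\ell_n$, then $\mathbb E_f|\Lambda_n-\tilde\Lambda_p|\le n^{-c}$, where*
$$\tilde\Lambda_p=\exp\big\{d_p\min(Z_p,(\log n)^{3/4})-d_p^2/2\big\}.$$
4. *Let $f$ be a fixed trigonometric polynomial. There is $C_1$ such that, uniformly over $|p-p'|\ge C_1/\log n$, the statistic $Z_{p'}$ is within Kolmogorov distance $n^{-c}$ of $\mathcal N(0,1)$ under $Q_p$.*

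*Proof.* Collect all the signs in one vector $\epsilon$, and write $u/f=\sum_l\epsilon_l\phi_l$. Then $\mathbb E_f\phi_l=0$ and $H_p=\sum_l\phi_l\otimes\phi_l$. The Gram matrix $A=(\int\phi_l\phi_{l'}f)$ satisfies

$$\operatorname{tr}A^2=\mathbb E_fH_p^2,\qquad n\|A\|\le2n\max y_k^2\le Cz/\sqrt K\le n^{-c}.$$

*Part 1.* For independent $u,\tilde u$ with law $\Pi$, we have $\mathbb E_f\Lambda_{n'}^2=\mathbb E(1+\int u\tilde u/f)^{n'}$. With unconditioned signs, this is at most $(1-1/n)^{-2}\,\mathbb E\exp(n'\epsilon^TA\tilde\epsilon)$. Since $\cosh x\le e^{x^2/2}$, the expectation increases when $\epsilon$ and then $\tilde\epsilon$ are replaced by standard Gaussian vectors. It is therefore at most

$$\det(\mathrm{Id}-n'^2A^2)^{-1/2}\le\exp\frac{n'^2\operatorname{tr}A^2}{2(1-n^2\|A\|^2)},$$

which gives Part 1.

*Parts 2 and 4.* The numerator of $H_p$ satisfies (3), so Lemma 1 gives the assertion under $P_f$.

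Now consider $Z_{p'}$ under $P_{f+u}$, where $u$ is associated with $p$. Let $\phi'_l$ and $A'$ be associated with $p'$, and set $w_l=\int\phi'_lu$.

If $p'=p$, then $w=A\epsilon$. For unconditioned signs, $|w|^2$ has mean $\operatorname{tr}A^2$ and variance at most $2\|A\|^2\operatorname{tr}A^2$. Hence $\binom n2|w|^2=d_p^2+O(n^{-c})$ outside a set of $\Pi$-probability $n^{-c}$.

In the setting of Part 4, use $\log K=a(p)\log(n/z)+O(1)$. For $C_1$ large, the two values of $K$ differ by a factor of at least $2M^2$, so the two bands are at distance at least $n^c$. The Fourier coefficients of $1/f$ decay faster than any power, so $|w|^2=O(n^{-10})$.

In both cases, the mean of $H_{p'}$ under $f+u$ is $|w|^2$, and its conditional mean given one variable is $\sum w_l\phi_l'$. The latter has second moment at most $2\|A'\||w|^2\le n^{-3-c}$. Thus the linear part of $Z_{p'}$ has variance $O(n^{-c})$. Since $\|u\|_\infty\le n^{-c}$, the degenerate part has variance $1+O(n^{-c})$, and Lemma 1 applies to it. Averaging over $u$ proves both assertions.

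*Part 3.* The variables $\tilde\Lambda_p$ and $\tilde\Lambda_p^2$ are monotone functions of $Z_p$ bounded by $n^{o(1)}$. By Part 2, their expectations differ from the Gaussian ones by $O(n^{-c})$. With $\Phi$ the normal distribution function,

$$\mathbb E_f\tilde\Lambda_p^2\le e^{d_p^2}+n^{-c},\qquad \mathbb E_f[\Lambda_n\tilde\Lambda_p]=\mathbb E_{Q_p}\tilde\Lambda_p\ge e^{d_p^2}\,\Phi\big((\log n)^{3/4}-2d_p\big)-n^{-c}.$$

Together with Part 1 and $e^{d_p^2}=n^{o(1)}$, this gives $\mathbb E_f(\Lambda_n-\tilde\Lambda_p)^2\le n^{-c}$. ∎

The lower bounds use the sample sizes $n_j=j!$, for which $\ell_{n_j}\sim\log j$. If $n=n_j$ and $z^2\le9\ell_n$, Part 1 and the Cauchy–Schwarz inequality give

$$|Q_p(E)-P_f(E)|\le C\sqrt{\log j}/j\quad\text{for all }E\in\sigma(X_1,\dots,X_{n_{j-1}}).\tag{9}$$

### 3.1 Proof of Theorem 1

**Proof of Part 1** Take $\mathcal P=\{p\}$ and $n=N_j$, so that $z_j\sim\sqrt{2\ell_n}$. Set $z=2\sqrt{2\ell_n}$. Let $\hat\lambda\in\mathcal L_j$ be closest to $(K_n(z\hat D_j^{1/2}),\beta)$ in the coordinates $(\log K,b)$. From time $N_j$ until time $N_{j+1}-1$, output

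$$\hat U_n(\hat\lambda)+\frac{1-r}2\,\omega_n(z\hat D_j^{1/2}).$$

We have $\omega_n(z\sqrt D)=2^r\psi_n(f)$ and $\rho_n=o(\psi_n(f))$. By (4), (6), (7) and $B\ge0$, the error is almost surely at most

$$\Big(\frac{1-r}2+\frac r2+o(1)\Big)2^r\psi_n(f).$$

Since $N_{j+1}/N_j\to1$, Part 1 follows.

**Proof of Part 2** Let $u_j$ have the law $\Pi$ associated with $n=n_j$ and $z=(1-3\eta)\sqrt{8\log j}$, and let $\Delta_j$ be the corresponding value in (8). Let $\chi_j$ be uniform on $\{0,1\}$. All these variables are independent. Draw the observations from

$$F=1+\sum_{j\ge j_0}\chi_ju_j .$$

For $j_0$ large, the bands are disjoint and $\sum\|u_j\|_\infty\le\eta$. Hence $F\in\mathcal F(p,L)$, $D(F)\le1+\eta^2$, and $I(F)=I(1)+\sum\chi_j\Delta_j$.

Let $\hat\chi_j$ be the indicator of the event

$$T_{n_j}>I(1)+\sum_{i<j}\chi_i\Delta_i+\Delta_j/2.$$

Since $\sum_{i>j}\Delta_i=o(\Delta_j)$, a mistake $\hat\chi_j\ne\chi_j$ implies

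$$|T_{n_j}-I(F)|\ge(1/2-o(1))\Delta_j.\tag{10}$$

We show that infinitely many mistakes occur almost surely. Fix $J\ge j_0$, and let $E_j$ be the event that no mistake occurs at the indices $J,\dots,j$.

Condition on $(\chi_i,u_i)_{i\ne j}$, and set $f=F-\chi_ju_j$. The first $n_j$ observations then have law $P_f$ if $\chi_j=0$ and $Q_p$ if $\chi_j=1$. Moreover, $E_{j-1}$ depends only on the first $n_{j-1}$ observations. The conditional probability of $E_{j-1}\setminus E_j$ is at least

$$\tfrac12\,\mathbb E_f\big[\min(1,\Lambda_{n_j})\mathbf 1_{E_{j-1}}\big]\ge\tfrac12P_f\big(E_{j-1}\cap\{Z_p\ge d_p/2\}\big)-n_j^{-c},$$

by Part 3 of Lemma 3.

Write $Z_p=Z'+Z''$, where $Z'$ contains the pairs whose two indices exceed $n_{j-1}$. Under $P_f$, the variable $Z'$ is independent of $E_{j-1}$, and $\mathbb E_fZ''^2\le2/j$. Since $d_p\le(1-\eta)\sqrt{8\log j}$, Lemma 1 gives $P_f(Z'\ge d_p/2+1)\ge j^{-1+\eta}$. Therefore

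$$P_f\big(E_{j-1}\cap\{Z_p\ge d_p/2\}\big)\ge j^{-1+\eta}P_f(E_{j-1})-2/j.$$

Using (9) and removing the conditioning, we obtain

$$\mathbb P(E_{j-1})-\mathbb P(E_j)\ge\tfrac12j^{-1+\eta}\,\mathbb P(E_{j-1})-C/j .$$

The left side is summable, so the decreasing sequence $\mathbb P(E_j)$ must tend to $0$. As $J$ is arbitrary, there are almost surely infinitely many mistakes.

By Fubini's theorem, the same holds for some fixed realization of $(\chi_j,u_j)_j$. For the resulting density, (8) and (10) show that the upper limit in the theorem is almost surely at least

$$2^{r-1}(1-\eta)(1-3\eta)^r(1+\eta^2)^{-r/2}.$$

Taking $\eta$ small concludes the proof. ∎

### 3.2 Proof of Theorem 2

Define the nonrandom quantities

$$\pi_j(\lambda)=z_j\sigma_{N_j}(\lambda),\qquad e_j=\min_{\lambda\in\mathcal L_j}[B(\lambda)+\pi_j(\lambda)].$$

We write $n=N_j$ and work on the almost sure event of Lemma 2. There $\mathrm{pen}_j=(1+O(n^{-c}))\pi_j$, so that $\mathrm{pen}_j\ge(z_j-1/4)\sigma_n$. Since $B\ge0$, (6) and (7) give

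$$-\rho_n\le I(f)+\xi_n-M_{jj}\le\rho_n+\min_{\lambda\in\mathcal L_j}\big[B(\lambda)+(2+o(1))\pi_j(\lambda)\big].\tag{11}$$

In particular, the right side is at most $\rho_n+(2+o(1))e_j$.

For $i\in\mathcal J_j$, we have

$$N_j/N_i\ge\sqrt j,\qquad t_{ij}:=\log N_j/\log N_i=1+O(1/\log j).$$

Thus $(1+\log j)\sigma_n(\lambda)=o(\pi_i(\lambda))$. By (6) and (7), uniformly in $i\in\mathcal J_j$,

$$M_{ij}=I(f)+\xi_n-(1+o(1))e_i+O(\rho_n).$$

Combining this with (11), we get

$$M_{jj}-M_{ij}=(1+o(1))e_i+O(e_j+\rho_n).\tag{12}$$

Let $R_j\ge0$ denote the correction term in (2).

**Proof of Part 1** Here $\xi_n=0$. Set $z=\sqrt{2(1+\alpha)\ell_n}$ and

$$\Omega_j=\omega_n(z\sqrt D)=(1+\alpha)^{r/2}\psi_n(f).$$

Assumption (A1) gives $z_j\le(1+o(1))z$. Since $\log K_n(z\sqrt D)=a\log n+O(\log\log j)$, there are nonrandom filters $\lambda_j\in\mathcal L_j$ to which (4) applies. They satisfy

$$B(\lambda_j)\le(1-r+o(1))\Omega_j,\qquad\pi_j(\lambda_j)\le(r+o(1))\Omega_j.\tag{13}$$

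Hence $e_j\le(1+o(1))\Omega_j$. Also $\rho_n=o(\Omega_j)$, and $\Omega_j=o(\Omega_i)$ uniformly in $i\in\mathcal J_j$. So (12) becomes

$$M_{jj}-M_{ij}=e_i+o(\Omega_i).$$

Now $\Omega_i$ is a constant times $\ell_{N_i}^{r/2}N_i^{-r}$, and $N_i^{t_{ij}}=N_j$. For each fixed $x>0$, it follows that $(x\Omega_i)^{t_{ij}}\sim x\Omega_j$, uniformly in $i\in\mathcal J_j$. With $S=\{j:e_j>\Omega_j/2\}$, we deduce that

$$R_j\le(1+o(1))\Omega_j,\qquad\text{and}\quad R_j\ge(\tfrac12-o(1))\Omega_j\ \text{ if }\mathcal J_j\cap S\ne\emptyset.\tag{14}$$

By (11) and (14), $\hat T_n-I(f)\le(1+o(1))\Omega_j$. To bound $I(f)-\hat T_n$, we distinguish three cases.

- If $j\notin S$, then (11) gives $I(f)-\hat T_n\le\rho_n+(2+o(1))e_j\le(1+o(1))\Omega_j$.

- If $\mathcal J_j\cap S\ne\emptyset$, then (11), (13) and (14) give $I(f)-\hat T_n\le(1+r-\frac12+o(1))\Omega_j$. This is at most $\Omega_j$, since $r<1/2$.

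- The remaining indices form the nonrandom set $S'=\{j\in S:\mathcal J_j\cap S=\emptyset\}$. If $i<j$ both lie in $S'$, then $j-i<\log^2j$ or $j-i>j/\log j$. Hence $S'$ has $O(\log^3J)$ elements in $[J,2J]$, and $\sum_{j\in S'}j^{-\delta^2}<\infty$ for every $\delta>0$. Apply (5) with $x=\delta z_j\ge\delta\sqrt{2\log j}$. The Borel–Cantelli lemma shows that $W_n(\lambda_j)=o(\Omega_j)$ almost surely along $S'$. Then (6) and (13) give
$$I(f)-\hat T_n\le B(\lambda_j)+\pi_j(\lambda_j)+o(\Omega_j)\le(1+o(1))\Omega_j .$$

Since $N_{j+1}/N_j\to1$, Part 1 follows.

**Proof of Part 2** If $p=p^*$, a filter in $\mathcal L_j$ with $K\sim(n/\sqrt{\ell_n})^{1/q}$ shows that $e_j=O(\ell_n^{1/4}n^{-1/2})$. If $p>p^*$, a filter with $K\sim n^{1/q}j^{-1/2}$ shows that $e_j=o(n^{-1/2})$.

By (12) and the properties of $t_{ij}$, the correction $R_j$ obeys the same bounds. By (11), so does $\hat T_n-I(f)-\xi_n$ at $n=N_j$. The variable $\xi_n$ is an average of i.i.d. centred variables with variance $4c_m$. The Hartman–Wintner law of the iterated logarithm and the central limit theorem, together with $N_{j+1}/N_j\to1$, give Part 2. ∎

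### 3.3 Proof of Theorem 3

Let $\mathcal D$ be the countable set of trigonometric polynomial densities with $\|f-1\|_\infty<\eta$ and rational coefficients in the basis $(1,\sqrt2\cos kx,\sqrt2\sin kx)$. Fix $\rho<1/2$ larger than all the values of $r$ under consideration. For $f\in\mathcal D$, define the alarm event

$$A_j(f)=\{|T_{n_j}-I(f)|>n_j^{-\rho}\}.$$

Given levels $\zeta_j\in[1,\sqrt{\log n_j}]$, let $Q_{p,j}^f$ be the mixture $Q_p$ associated with $f$, $n=n_j$ and $z=\zeta_j$.

**Lemma 4** *Suppose that, for a given $p$,*

$$\liminf_{j\to\infty}Q^f_{p,j}(A_j(f))=0\quad\text{for all }f\in\mathcal D.\tag{15}$$

*Then there is $F\in\mathcal F(p,L)$ with $\|F-1\|_\infty\le\eta$ under which*

$$\limsup_{j\to\infty}\frac{|T_{n_j}-I(F)|}{\omega_{n_j}(\zeta_j)}\ge1-2\eta\quad a.s.$$

*Proof.* Start from $f_1=1$ and $j_0=1$. Given $f_l\in\mathcal D$, by (15) there are an arbitrarily large index $j_l>j_{l-1}$ and a realization $u_l$ of the perturbation such that

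$$P_{f_l+u_l}(A_{j_l}(f_l))<2^{-l}.$$

We take $j_l$ so large that the band of $u_l$ lies above the frequencies of $f_l$, and

$$\|f_l+u_l-1\|_\infty<\eta,\qquad\|u_l\|_\infty<2^{-l}/n_{j_{l-1}}.$$

Move the coefficients of $u_l$ slightly towards $0$ so that they become rational. By continuity, we can preserve these strict inequalities, as well as

$$I(f_l+u_l)-I(f_l)>(1-2\eta)\,\omega_{n_{j_l}}(\zeta_{j_l}).$$

Set $f_{l+1}=f_l+u_l\in\mathcal D$.

The uniform limit $F$ of the $f_l$ belongs to $\mathcal F(p,L)$. The laws of $n_{j_l}$ observations under $F$ and under $f_{l+1}$ are within total variation distance $n_{j_l}\|F-f_{l+1}\|_\infty\le2^{-l}$. Hence $\sum_lP_F(A_{j_l}(f_l))<\infty$.

Almost surely, $T_{n_{j_l}}\le I(f_l)+n_{j_l}^{-\rho}$ for all large $l$, whereas $I(F)\ge I(f_{l+1})$. Since $\rho>r$, the lemma follows. ∎

We now take $\zeta_j=(1-5\eta)\sqrt{2(1+\alpha)\log j}$ and prove (15) for $\mu$-almost every $p$. Since $\mathcal D$ is countable, Fatou's lemma shows that it suffices to prove, for each $f\in\mathcal D$,

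$$\liminf_{j\to\infty}\int Q^f_{p,j}(A_j(f))\,\mu(dp)=0.\tag{16}$$

Fix $f$ and drop it from the notation. We first show that, along any sequence of indices $j\to\infty$ and events $E_j\in\sigma(X_1,\dots,X_{n_j})$ with $P_f(E_j)\le1/j$,

$$\int Q_{p,j}(E_j)\,\mu(dp)\to0.\tag{17}$$

Draw $p_1,\dots,p_\nu$ independently from $\mu$, where $\nu=\lceil j^{\alpha(1-\eta)}\rceil$. Consider the disjoint events

$$V_i=\{Z_{p_i}\le(1+\eta)d_{p_i}\}\cap\{Z_{p_i}>Z_{p_{i'}}\text{ for all }i'\ne i\}.$$

The probability that some other $p_{i'}$ lies within $C_1/\log n_j$ of $p_i$ is at most $C(\nu-1)(\log n_j)^{-\alpha}$. This is zero if $\alpha=0$ and tends to zero otherwise. When there is no such $p_{i'}$, Parts 2 and 4 of Lemma 3 give

$$Q_{p_i,j}(V_i^c)\le Q_{p_i,j}\big(|Z_{p_i}-d_{p_i}|>\eta d_{p_i}\big)+\sum_{i'\ne i}Q_{p_i,j}\big(Z_{p_{i'}}\ge(1-\eta)d_{p_i}\big)\le o(1)+\nu j^{-(1+\alpha)(1-8\eta)^2}.$$

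This tends to $0$, because $(1-8\eta)^2>1/2$ and $\alpha\le1$.

On $V_i$, we have

$$\tilde\Lambda_{p_i}\le\exp\{(1+2\eta)d_{p_i}^2/2\}\le\exp\{(1+2\eta)^3\zeta_j^2/2\}\le j^{(1+\alpha)(1-2\eta)}.$$

Part 3 of Lemma 3 and the disjointness of the $V_i$ then yield

$$\frac1\nu\sum_{i=1}^\nu Q_{p_i,j}(E_j\cap V_i)\le\frac{j^{(1+\alpha)(1-2\eta)}}{\nu}\,P_f(E_j)+n_j^{-c}\le j^{-2\eta}+n_j^{-c}.$$

Taking the expectation over $p_1,\dots,p_\nu$ proves (17).

Now fix $J$, and let $E_j=A_j\setminus\bigcup_{J\le i<j}A_i$ be the event that the first alarm from index $J$ on occurs at $j$. These events are disjoint, so $P_f(E_j)\le1/j$ for infinitely many $j$. Along those $j$, (9) and (17) give

$$\int Q_{p,j}(A_j)\,\mu(dp)\le P_f\Big(\bigcup_{i\ge J}A_i\Big)+o(1).$$

By (A3), the probability on the right tends to $0$ as $J\to\infty$. This proves (16).

For $\mu$-almost every $p$, Lemma 4 now provides a density in $\mathcal F(p,L)$ for which the upper limit in Theorem 3 is almost surely at least

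$$(1+\alpha)^{r/2}(1-2\eta)(1-5\eta)^r(1+\eta^2)^{-r/2}.$$

It remains to take $\eta$ small. ∎

### 3.4 Proof of Proposition 1

Take $\eta=1/30$, $\rho\in\,]r,1/2[$ and $\zeta_j^2=\frac14(1-2\rho)\log n_j$. For $f\in\mathcal D$, Chebyshev's inequality gives $P_f(A_j(f))=O(n_j^{2\rho-1})$. Since $d_p^2\le2\zeta_j^2$, the Cauchy–Schwarz inequality and Part 1 of Lemma 3 give

$$Q^f_{p,j}(A_j(f))^2\le2e^{2\zeta_j^2}P_f(A_j(f))=O\big(n_j^{-(1-2\rho)/2}\big).$$

Thus (15) holds. Lemma 4, whose proof does not use (A3), gives the result, because $\omega_{n_j}(\zeta_j)$ is a positive constant times $(\sqrt{\log n_j}/n_j)^r$. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6, 290–323.

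Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 24, 1106–1125.

Fan, J. (1991). On the estimation of quadratic functionals. *Ann. Statist.* 19, 1273–1294.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 36–72.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14, 47–61.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 6, 109–115.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41, 2161–2165.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

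Klemelä, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* 134, 539–564.

Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.* 9, 1–18.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Mokkadem, A. and Pelletier, M. (2020). Recursive estimators of integrated squared density derivatives. *Statist. Probab. Lett.*

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.
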